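\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Minimax Classifier from Two Outermost Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several cost matrices are plausible for a binary classification problem, one may look for the classifier whose largest total cost is smallest. Wang and Tang showed that, if the Pareto front of error rates is convex, this classifier already solves the problem for one or two of the matrices. We give a one-paragraph proof. The matrices under which the classifier incurs its largest cost satisfy one linear equation in two unknowns, so they lie on a line, and the two outermost are the required pair. The argument needs no analysis of total cost curves, no Helly-type theorem and no duality. It proves the theorem of Wang and Tang and its corollary at the same time, and it identifies the pair.
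\end{abstract}

\section{Introduction}
The two errors of a binary classifier seldom do equal harm: a missed disease is usually worse than a needless examination. Cost-sensitive learning records the difference in a cost matrix and minimizes the total cost \cite{Elkan}. Often, however, the matrix is not known exactly. ROC analysis postpones the choice of a classifier until the costs are revealed \cite{Provost}, and Liu and Zhou \cite{LiuZhou} train one classifier for an interval of costs.

Wang and Tang \cite{WT} proposed to minimize the largest total cost over a finite set of matrices. They proved that the optimum lies at the minimum of one total cost curve or at a crossing of curves \cite[Theorem 1]{WT}. From this they derived their main conclusion, that the minimax classifier is optimal for one matrix or minimax for a pair \cite[Corollary 1]{WT}.

Their proof fixes the matrices and studies how the costs vary as the classifier moves along the Pareto front. So does the shorter proof that one can extract from Helly's theorem. In this paper we fix the classifier and look at the matrices instead. Its worst matrices are collinear, and a finite set on a line has at most two ends. This observation and one standard perturbation give both results.

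Section II sets the notation and reviews the earlier proofs. Section III contains the new proof. Two examples follow in Section IV, and Section V closes with a discussion.

\section{Preliminaries and Related Works}
We first recall the model, and then describe the two closest lines of work.

\subsection{Preliminaries}
Fix a dataset with $n_0$ instances of class $0$ and $n_1$ of class $1$. A classifier $h$ in the hypothesis space $\mathcal H$ errs on these classes with probabilities $p^h_{10}$ and $p^h_{01}$. Its \emph{error vector} is
\[
e(h)=(n_0p^h_{10},\,n_1p^h_{01}).
\]
Correct decisions are free, so a cost matrix is a point $C=(c_0,c_1)$ of the plane with $c_0,c_1\ge0$. The total cost is the inner product
\[
L(h,C)=C\cdot e(h).
\]
Vectors are compared coordinatewise, and $h$ \emph{dominates} $g$ if $e(h)\le e(g)$. The minimal error vectors form the \emph{Pareto front}. The \emph{total cost curve} of $C$ is $L(\cdot,C)$ along the front, as a function of $p_{10}$.

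\subsection{Analysis by Total Cost Curves}
The proof in \cite{WT} has four stages. A first lemma compares two classifiers through the slope of the chord joining them. A second deduces that each total cost curve falls and then rises. A perturbation then places the optimum at a minimum point or a crossing. Finally, a falling curve and a rising curve are selected at the crossing, and the second lemma shows that these two suffice.

\subsection{Helly-Type Results for Minimax Problems}
It is classical that a convex minimax problem in $d$ variables is determined by $d+1$ of its functions; see Bohnenblust, Karlin and Shapley \cite{BKS} and Drezner \cite{Drezner}, and, for quasiconvex functions, \cite{Eppstein} and \cite[Lemma 3]{AZ}. In the plane of error vectors this gives three matrices. To get two, one parametrizes the front, shows that the sublevel sets of each total cost curve are intervals, and applies Helly's theorem on the line \cite{DGK}. (A recent instance of this interval argument is in \cite[Appendix C]{ZY}.) That is the shortest earlier route known to us. It gives the reduction to pairs, after which the statement about crossings still needs a perturbation argument. Another route, familiar from games in which one player has two pure strategies, obtains a least favorable mixture of two matrices from the minimax theorem.

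The proof below keeps only the perturbation, which is the standard way to discard inactive constraints and also appears in the third stage of \cite{WT}. All the other steps are replaced by collinearity, that is, by the familiar fact that a nonzero linear function on a polygon is maximized on a vertex or an edge. What we add is the observation that these two facts are enough.

\section{Minimax Classifier from Two Outermost Costs}
\subsection{Problem Formulation}
Let $U=\{C_1,\ldots,C_k\}$ be a set of cost matrices. For nonempty $W\subseteq U$, put
\[
v(W)=\inf_{h\in\mathcal H}\,\max_{C\in W}L(h,C).
\]
A classifier that attains the infimum is \emph{minimax for $W$}. For a single matrix this means that it minimizes the total cost.

The setting is that of \cite{WT}: every classifier is dominated by one on the front, and the front is a continuous convex curve. We use this only in the following form. For all $h,g\in\mathcal H$ and $0<t<1$, there is $h_t\in\mathcal H$ with
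\begin{equation}
\label{mix}
e(h_t)\le(1-t)\,e(h)+t\,e(g).
\end{equation}
Indeed, once $h$ and $g$ are replaced by classifiers on the front that dominate them, (\ref{mix}) says that a convex curve lies below its chords. If the front is made convex by randomization \cite{Provost,Scott}, as \cite{WT} suggests, $h_t$ simply follows $g$ with probability $t$ and $h$ otherwise.

\subsection{Problem Analysis}
Let $h$ be any minimax classifier for $U$, and write $v=v(U)$. Call $C\in U$ \emph{active} if $L(h,C)=v$.

\begin{theorem}
\label{main}
Under (\ref{mix}), there are active matrices $C'$ and $C''$, possibly equal, such that $h$ is minimax for $\{C',C''\}$.
\end{theorem}

\begin{proof}
If $v=0$, any choice works, since costs are nonnegative. Otherwise $e(h)\ne0$, and the active matrices lie on the line $\{C: C\cdot e(h)=v\}$. Let $C'$ and $C''$ be the outermost ones. Suppose that some classifier $g$ costs less than $v$ under both. By linearity, $g$ costs less than $v$ under every matrix between them, hence under every active matrix. By (\ref{mix}),
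\[
L(h_t,C)\le(1-t)\,L(h,C)+t\,L(g,C).
\]
For active $C$, the right side is less than $v$. For the finitely many other $C\in U$, it is less than $v$ when $t$ is small, because $L(h,C)<v$. So some $h_t$ costs less than $v$ under all of $U$, contrary to the definition of $v$.
\end{proof}

The cases $C'=C''$ and $C'\neq C''$ are the two alternatives of Wang and Tang.

\begin{corollary}[Theorem 1 and Corollary 1 of \cite{WT}]
\label{cor}
Every minimax classifier $h$ for $U$ satisfies one of the following:
\begin{enumerate}
\item $h$ minimizes the total cost for a single matrix of $U$, and that minimum is $v$;
\item the total costs of two distinct matrices of $U$ meet at $h$, with value $v$, and $h$ is minimax for this pair.
\end{enumerate}
\end{corollary}

This completes the proof of the main result. The rest of the section gives two supplements, on which it does not depend.

First, \cite[Theorem 1]{WT} is worded for total cost curves that fall to their minimum and then rise, without mention of convexity. Its proof takes the curves to be continuous and the fall and rise to be strict. Our proof covers this wording with another choice of $h_t$. Take $h$ and $g$ on the front, and let $h_t$ be the classifier on the front with $p^{h_t}_{10}=(1-t)p^h_{10}+tp^g_{10}$. An active curve is lower at $g$ than at $h$. It therefore falls on leaving $h$ toward $g$, and any later rise before $g$ keeps it at or below its value at $g$. So it is below $v$ at $h_t$. The other curves are below $v$ for small $t$ by continuity, and we reach the same contradiction.

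Second, the framework of \cite[Algorithm 1]{WT} computes one solution for each single matrix and each pair, and keeps the best. When a subproblem has several solutions, Corollary~\ref{cor} alone does not ensure that a minimax classifier is among those computed. The next statement shows that any choice of solutions on the front will do. It also extends the reduction to discrete convex fronts, where (\ref{mix}) fails. Its proof is an explicit form of the classical argument for intervals, which picks the largest left endpoint.

\begin{proposition}
\label{ties}
Let the front be any subset of the graph of a convex function. For $1\le i,j\le k$, let $h_{ij}=h_{ji}$ be a classifier on the front that is minimax for $\{C_i,C_j\}$, and put $x_{ij}=p^{h_{ij}}_{10}$. Choose $a,b$ with
\[
x_{ab}=\min_j x_{aj}=\max_i\min_j x_{ij}.
\]
Then $h_{ab}$ is minimax for $U$, and $v(U)$ equals $w=\max_{i,j}v(\{C_i,C_j\})$. In particular, every minimax classifier for $U$ is minimax for any $\{C_i,C_j\}$ that attains $w$.
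\end{proposition}

\begin{proof}
For each $i$ we have $\min_jx_{ij}\le x_{ab}\le x_{ai}=x_{ia}$. Thus $e(h_{ab})$ lies on or below a chord joining two of the points $e(h_{i1}),\ldots,e(h_{ik})$, and
\[
L(h_{ab},C_i)\le\max_jL(h_{ij},C_i)\le w.
\]
Hence $v(U)\le\max_iL(h_{ab},C_i)\le w\le v(U)$.
\end{proof}

\section{Examples}
\subsection{The Choice of the Pair}
Let the error vectors be $(s,1-s)$ for $0\le s\le1$, and let $U=\{(4,0),(3,1),(0,4)\}$. The total costs are $4s$, $1+2s$ and $4-4s$. The minimax classifier has $s=1/2$, where all three matrices are active. Each single cost is minimized only at $s=0$ or $s=1$, so a pair is needed. The outermost pair $\{(4,0),(0,4)\}$ gives $s=1/2$. An arbitrary active pair need not do so: $\{(4,0),(3,1)\}$ gives $s=0$.

\subsection{The Role of Convexity}
Table~\ref{tab} lists four classifiers that form a nonconvex front. The minimax classifier is $h_2$. Yet $h_3$ is better for $\{C_1,C_2\}$, $h_1$ for $\{C_1,C_3\}$ and $h_4$ for $\{C_2,C_3\}$, and $h_2$ is optimal for no single matrix. So convexity cannot simply be dropped.

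\begin{table}[ht]
\caption{Total costs on a nonconvex front}
\label{tab}
\centering
\begin{tabular}{cccccc}
\toprule
 & $e(h)$ & $C_1=(3,0)$ & $C_2=(0,3)$ & $C_3=(2,2)$ & max\\
\midrule
$h_1$ & $(0,6)$ & 0 & 18 & 12 & 18\\
$h_2$ & $(2,5)$ & 6 & 15 & 14 & \textbf{15}\\
$h_3$ & $(4,4)$ & 12 & 12 & 16 & 16\\
$h_4$ & $(6,0)$ & 18 & 0 & 12 & 18\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Discussions}
Two cost matrices suffice because a binary classifier makes two kinds of error, so that its worst matrices lie on a line. Convexity serves only to discard the other matrices. The proof also locates the pair. When $v>0$, the line supports the convex hull of $U$, so $C'$ and $C''$ are either the same vertex of the hull or the two ends of one edge.

With more than two classes, the active matrices lie in a hyperplane of higher dimension and may have arbitrarily many extreme points. The shortcut is therefore special to binary problems, and the general results of Section II-C remain the natural tools for multi-class ones.

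\end{document}
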